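# When Label Informativeness Determines Accuracy: Node Classification in Block Models with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Label informativeness* (LI) is the normalized mutual information between the labels of adjacent nodes. In experiments, it tracks the accuracy of graph neural networks (GNNs) better than homophily does. We prove such a link for degree-corrected block models with node features. First, for any class adjacency matrix and any features, the information that the graph carries about the labels equals a minimum cut, up to two nats per node plus an explicit *redundancy* term. Then we let the number of nodes, and afterwards the label entropy, tend to infinity, with $d\cdot\mathrm{LI}$ converging, where $d$ is the average degree. We assume that edge rates are bounded multiples of their null values, that classes are equally informative, non-redundant and separated, and that degrees and feature quality are distributed alike in all classes. Outside countably many critical values, we obtain explicit formulas for the Bayes accuracy and for the best GNN accuracy at each fixed depth. The class adjacency matrix enters them only through $d\cdot\mathrm{LI}$. With balanced classes, equal expected degrees, no features and a fraction $\rho$ of labeled nodes, accuracy jumps from zero to one at $d\cdot\mathrm{LI}=1/\rho$ for GNNs and at $d\cdot\mathrm{LI}=2/(1+\rho)$ for the Bayes classifier. For balanced classes, non-redundancy is necessary for the formulas to hold for all such features.

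## 1 Introduction

A basic question in graph machine learning is how much a graph helps to classify its nodes. Homophily does not answer it, since GNNs do well on some heterophilous graphs [9]. Platonov, Kuznedelev, Babenko and Prokhorenkova [15] introduced label informativeness and found that it correlates strongly with GNN accuracy on synthetic and semi-synthetic data. Their open question on axioms for homophily has since been solved [11]. Their observation about LI has, to our knowledge, remained empirical.

It is not obvious that a theorem lies behind it. LI describes one edge whose other endpoint has a known label. In a real task, most neighbors are unlabeled, different neighbors may repeat the same information, and the features may already contain it. Existing results on block models give thresholds up to constant factors [3, 7], infinite-dimensional variational formulas under a convexity condition [8], or analyses of one architecture with Gaussian features [17]. Appendix E gives a comparison.

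We start with a formula that holds for all class adjacency matrices and all features (Theorem 1). Each node needs a certain amount of information, namely the loss of the best graph-free predictor on it. Each edge supplies a certain amount, which its endpoints share. The information in the graph is the resulting minimum cut, up to an error controlled by how many classes have similar neighborhoods.

Then we study many classes. Under four conditions on the class adjacency matrix and one on the features, we identify which nodes can be classified, both by the Bayes classifier and by the best GNN of each fixed depth (Theorem 2). The answer depends on the matrix only through the product of the average degree and LI. The conditions allow classes that prefer themselves, classes that avoid themselves, paired classes and pseudorandom patterns. For balanced classes, we show that the key condition cannot be weakened (Theorem 3). Finally, we prove a minimum cut formula at constant degree and constant LI for a family of random patterns with any nonnegative level of homophily (Theorem 4).

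## 2 Information in a graph

Logarithms are natural. Let $p(a,b)$ be a symmetric probability distribution on pairs of classes $a,b\in\{1,\dots,C\}$, that is, a normalized *class adjacency matrix*. Let $\bar p(a)>0$ be its marginal and $H$ the entropy of $\bar p$. Put
$$W(a,b)=\frac{p(a,b)}{\bar p(a)\bar p(b)},\qquad w(a,b)=W(a,b)-1,\qquad \varphi(u)=u\log u-u+1,$$
$$I_a=\sum_b\bar p(b)\,\varphi(W(a,b)),\qquad I=\sum_a\bar p(a)I_a .$$
Then $I$ is the mutual information under $p$, and $\mathrm{LI}=I/H$.

### 2.1 Random graph model

**Definition 1.** Each of $n$ nodes independently receives an observation $x_v$ and a label $y_v$ from a fixed joint law. The observation determines a weight $\theta_v\in[\theta_-,\theta_+]\subset(0,\infty)$ with $\mathbb E[\theta_v\mathbf 1\{y_v=a\}]=\bar p(a)$. Given $X=(x_v)$ and $Y=(y_v)$, the numbers $A_{uv}$ of edges of $G$ between distinct nodes are independent Poisson variables with means
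$$\lambda_{uv}W(y_u,y_v),\qquad \lambda_{uv}=d\,\theta_u\theta_v/n .$$

As $n\to\infty$, node $v$ has expected degree $d\theta_v$, and the normalized class adjacency matrix of $G$ tends to $p$. The case $W=1$ is the null model with given expected degrees. The observation $x_v$ contains the features and, for a training node, its label.

### 2.2 Minimum cut formula

Let $q_v(a)=\mathbb P(y_v=a\mid x_v)$, and call $s_v=-\log q_v(y_v)$ the *surprise* of node $v$. The log-likelihood ratio of a pair against the null model is
$$\iota_{uv}(a,b)=A_{uv}\log W(a,b)-\lambda_{uv}w(a,b),$$
with $0\log0=0$. For a set of nodes $S$, define
$$\operatorname{cut}(S)=\sum_{v\in S}s_v+\sum_{\{u,v\}\not\subset S}\iota_{uv}(y_u,y_v).$$
If all $\iota_{uv}$ were nonnegative, the minimum cut would be the maximum flow in which each pair splits $\iota_{uv}$ between its endpoints and each node absorbs at most $s_v$.

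The error in our formula depends on the similarity of class neighborhoods,
$$\Gamma_{ab}=\sum_c\bar p(c)\,w(a,c)\,w(b,c).$$

**Definition 2.** For real $k\ge1$, let
$$g_a(k)=\max\Big\{\sum_b m(b)\Gamma_{ab}:\ 0\le m(b)\le \tfrac1k,\ \sum_b m(b)\le1\Big\},\qquad g(k)=\sum_a\bar p(a)g_a(k).$$
The *redundancy* of the model is $R=\inf_{k\ge1}\,(\log k+d\,g(k))$.

For integer $k$, the value $g_a(k)$ is the average positive similarity between $a$ and its $k$ most similar classes. We write $\mathsf H$ and $\mathsf I$ for the entropy and mutual information of random variables. The following theorem is proved in Appendix A.

**Theorem 1.** *For every model in Definition 1, as $n\to\infty$,*
$$-(1+\log2+R)-o(1)\ \le\ \frac1n\Big(\mathsf I(Y;G\mid X)-\mathbb E\min_S\operatorname{cut}(S)\Big)\ \le\ \log 2 .$$

For example, suppose that $W\le K$ and $\Gamma_{ab}\le0$ for $a\ne b$. Then $g(k)\le2KI/k$, so $R\le1+\log(1+2KdI)$. If $d\cdot\mathrm{LI}$ is bounded, the error is at most $\log H+O(1)$ per node, while the label entropy is $H$.

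## 3 Label informativeness and accuracy

Consider a sequence of models with fixed $\theta_\pm$ in which
$$H\to\infty,\qquad d\cdot\mathrm{LI}\to\kappa\in(0,\infty).$$
Limits are taken first as $n\to\infty$ and then along the sequence. Each node is independently a training node with fixed probability $\rho\in(0,1)$ and a test node otherwise. Weights are functions of the features.

We assume that the features are *class-homogeneous*: for a test node of class $a$, the pair $(\theta_v,s_v/H)$ converges in law, uniformly in $a$, to a pair $(\theta,\sigma)$ with $\sigma>0$. The features are otherwise arbitrary. Without features, and with balanced classes, $\sigma=1$.

### 3.1 Properties of class adjacency matrices

**Bounded affinity.** We have $W\le K$ for a constant $K$. Thus one neighbor reveals a bounded amount of information, so $\mathrm{LI}\to0$ and $d\to\infty$.

**Equal informativeness.** We have $I_a/I\to1$ uniformly in $a$.

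**Non-redundancy.** There are $k$ with $\log k=o(H)$ and $g(k)=o(I)$. Equivalently, $R=o(H)$. Informally, a typical class resembles only $e^{o(H)}$ others.

**Separation.** For a constant $c_0>0$ and all $a\ne b$, we have $\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab}\ge c_0I$. This excludes classes with nearly identical neighborhoods.

### 3.2 Optimal accuracy

A classifier is *$L$-local* if its prediction for a node depends only on the $L$-hop neighborhood, with its features and training labels. This covers all $L$-layer message-passing networks. A classifier *recovers* a set of nodes if that set and the set of correctly classified nodes differ by $o(n)$ nodes in expectation.

For $t\ge0$, let $V(t)$ consist of the training nodes and the test nodes with $s_v/H<\kappa\theta_vt$. Define
$$F(t)=\rho+(1-\rho)\,\mathbb E\big[\theta\,\mathbf 1\{\sigma<\kappa\theta t\}\big],\qquad t_0=0,\quad t_{L+1}=F(t_L),$$
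$$\Phi(t)=\rho\kappa t+(1-\rho)\,\mathbb E(\kappa\theta t-\sigma)_+-\kappa t^2/2 .$$

**Theorem 2.** *In the setting of this section, the following hold.*

*(i) For any sequence of class adjacency matrices,*
$$\frac{\mathsf I(Y;G\mid X)}{nH}\le\frac\kappa2-\max_{t\ge0}\Phi(t)+o(1).$$
*Equality holds under bounded affinity, equal informativeness and non-redundancy.*

*(ii) Assume all four properties, and suppose that $\Phi$ has a unique maximizer $t_*$. Then the Bayes classifier recovers $V(t_*)$. Its test accuracy tends to $\mathbb P(\sigma<\kappa\theta t_*)$.*

*(iii) Assume all four properties, fix $L$, and suppose that $\mathbb P(\sigma=\kappa\theta t_j)=0$ for $j\le L$. Then the best $L$-local classifier recovers $V(t_L)$, as does belief propagation with $L$ rounds. Their test accuracy tends to $\mathbb P(\sigma<\kappa\theta t_L)$.*

*For given $\rho$ and law of $(\theta,\sigma)$, the conditions on $\Phi$ and $t_j$ exclude only countably many $\kappa$.*

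The proof is in Appendix B. In words, a node is classified correctly when
$$t\times(\text{its degree})\times\mathrm{LI}\ >\ (\text{its surprise})/H,$$
where $t$ is the fraction of its neighbors whose labels can be determined. Part (i) adds that matrices with these properties are asymptotically the most informative ones with their value of LI.

**Corollary 1.** *Assume all four properties, and let $\theta=1$ and $\sigma$ be constant.*

- *For every fixed $L\ge1$, the best $L$-local test accuracy tends to $1$ if $\kappa>\sigma/\rho$ and to $0$ if $\kappa<\sigma/\rho$.*
- *The Bayes test accuracy tends to $1$ if $\kappa>2\sigma/(1+\rho)$ and to $0$ if $\kappa<2\sigma/(1+\rho)$.*

*Proof.* We have $t_1=\rho$, and $t_2$ is $1$ or $\rho$ according as $\kappa\rho>\sigma$ or $\kappa\rho<\sigma$. The function $\Phi$ is the maximum of two parabolas, with peaks $\kappa\rho^2/2$ at $t=\rho$ and $\kappa/2-(1-\rho)\sigma$ at $t=1$. ∎

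Thus LI is inversely proportional to the critical degree. GNNs of fixed depth need $(1+\rho)/(2\rho)$ times as many edges as the Bayes classifier.

### 3.3 Non-redundancy is necessary

**Theorem 3.** *Consider matrices with uniform $\bar p$, $C\to\infty$, bounded affinity and equal informativeness, for which non-redundancy fails. Take $\theta=1$ and $\rho=1/2$. Along a subsequence, there are class-homogeneous features with constant $\sigma$ and an interval of values $\kappa>2\sigma/(1+\rho)$ for which the inequality in Theorem 2(i) is strict and the Bayes accuracy stays bounded away from $1$.*

See Appendix C for the proof. So, among balanced matrices with the other three properties, the formulas of Theorem 2 hold for all admissible features, $\rho$ and $\kappa$ if and only if the matrices are non-redundant.

## 4 Illustrations

### 4.1 Different patterns with the same accuracy

**Paired classes.** Let the classes be balanced and matched in pairs $\{a,\bar a\}$. Let the edge rate be proportional to $p_0$ within a class, $p_1$ within a pair, and $p_2>0$ otherwise, with fixed $p_0\ne p_1$. For $C=4$, this is the form of the synthetic benchmark of [15]. A direct computation gives
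$$C\,\Gamma_{ab}=(\alpha^2+\beta^2)\mathbf 1\{b=a\}+2\alpha\beta\,\mathbf 1\{b=\bar a\}-(\alpha+\beta)^2/C,$$
where $\alpha\to p_0/p_2-1$ and $\beta\to p_1/p_2-1$. Also $I\asymp1/C$, so all four properties hold. The case $p_1=p_2$ is the planted partition model, either assortative or disassortative.

**A pseudorandom pattern.** Let $C\equiv1\pmod4$ be prime, and connect balanced classes $a,b$ exactly when $a-b$ is a nonzero square modulo $C$. Then $I\to\log2$, $\Gamma_{aa}\to1$, and $\Gamma_{ab}\le1/(C-1)$ for $a\ne b$. Again all four properties hold.

The relevant degree is of order $C\log C$ in the first example and $\log C$ in the second. As functions of $d\cdot\mathrm{LI}$, their limiting accuracies coincide.

**The role of depth.** Let $\theta=1$, and let the feature be a random list of $\lceil C^U\rceil$ classes containing the true one, with $U$ uniform on $(0,1)$. In both examples, the best depth-$L$ accuracy tends to
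$$\min\Big\{1,\ \kappa\rho\sum_{j=0}^{L-1}\big(\kappa(1-\rho)\big)^j\Big\}.$$
Depth helps here because nodes with good features are resolved first and then act as labeled nodes.

### 4.2 Constant degree and constant LI

We now drop bounded affinity. Fix $d>0$, $\rho\in(0,1)$, $h\in[0,1]$ and $\ell\in(0,1/2)$. Take balanced classes, $\theta=1$ and no features. Let $B$ be the adjacency matrix of an Erdős–Rényi graph on the classes with edge probability $C^{-\ell}$. Generate edges as in Definition 1 with
$$W(a,b)=hC\,\mathbf 1\{a=b\}+(1-h)C^\ell B(a,b).$$
The row averages of $W$ are $1+o(1)$ with high probability. Adjusted homophily [15] tends to $h$, and LI tends to $h+(1-h)\ell$. Let $e_0(T)$ and $e_1(T)$ count the intra-class and inter-class edges with an endpoint in $T$.

**Theorem 4.** *In this model, with probability tending to one over $B$ as $C\to\infty$, the following holds for all large $n$:*
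$$\mathsf I(Y;G\mid X)=\log C\cdot\mathbb E\min_{T\subseteq V_{\rm test}}\Big(|V_{\rm test}\setminus T|+e_0(T)+\ell\,e_1(T)\Big)+O\big((1+d)n\big).$$
*The implied constant is absolute.*

The proof is in Appendix D. Edges now have capacities $1$ or $\ell$, and LI is their average capacity. For $h=0$, every edge has capacity equal to the limit of LI.

## 5 Conclusion

We have shown that the information in a block model is described by a minimum cut, up to its redundancy and a constant per node. With many classes, class-homogeneous features and the four properties of Section 3.1, optimal accuracy depends on the connectivity pattern only through $d\cdot\mathrm{LI}$. This suggests reporting $d\cdot\mathrm{LI}$ for a dataset, together with the label rate and the distribution of losses of a graph-free model. A value of LI near zero does not by itself mean that the graph is useless.

**Limitations.** Theorem 2 is asymptotic in $H\le\log C$, so convergence may be slow, and it makes no claim for a small number of classes. The depth is fixed before the number of classes grows. We study optimal classifiers for a known model and do not address training or the cost of computing the Bayes classifier. With balanced classes, bounded affinity forces adjusted homophily to zero. Theorem 4 allows constant homophily, but it covers one random family and concerns information rather than accuracy.

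## A Proof of Theorem 1

Here the model is fixed and $n\to\infty$. For a set $S$ with complement $T$ and a labeling $z$, write
$$q_T(z)=\prod_{v\in T}q_v(z_v),\qquad \iota_S(z)=\sum_{\{u,v\}\not\subset S}\iota_{uv}(z_u,z_v).$$

### A.1 Upper bound

Let $M_S=\sum_{z:\,z_S=y_S}q_T(z)e^{\iota_S(z)}$. Given $(X,y_S)$, this is the density of the edges meeting $T$ with respect to the null model. Hence $\mathbb E[1/M_S]\le1$.

The mutual information is the expectation of $i=\iota_\emptyset(Y)-\log M_\emptyset$. Keeping only the terms of $M_\emptyset$ with $z_S=y_S$ gives $i\le\operatorname{cut}(S)-\log M_S$. Therefore
$$\mathbb E\exp\big(i-\min_S\operatorname{cut}(S)\big)\le\sum_S\mathbb E[1/M_S]\le2^n,$$
and Jensen's inequality gives the bound. This argument applies to any symmetric $W\ge0$.

### A.2 Lower bound

The lower bound follows from part (c) below. The idea is to ask a few questions about the labels, until every node is either known or hard to guess.

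**Lemma 1.** *For every $k\ge1$, there are a discrete variable $Q=Q(G,X,Y)$ and a set $S$ determined by $(G,X,Q)$ such that:*

*(a) $\mathsf H(Q\mid G,X)\le n(1+\log k)+o(n)$;*

*(b) given $(G,X,Q)$, the labels in $S$ are known, and for $v\notin S$ every class has posterior probability at most $1/k$;*

*(c) $\mathsf I(Y;G\mid X)\ge\mathbb E\operatorname{cut}(S)-n\big(1+\log2+\log k+d\,g(k)\big)-o(n)$.*

*Proof.* **Questions.** Let $\nu$ be the posterior of $Y$ given $G$, $X$ and the answers so far, with marginals $m_v$. While possible, perform one of the following steps, chosen by a fixed rule.

1. If $1/k<m_v(a)<1$ for some $v$ and $a$, ask whether $y_v=a$.
2. If $\sum_u\mathsf I_\nu(y_u;y_v)>\sqrt n$ for some $v$, ask for $y_v$.

Each step shrinks the support of $\nu$, so the process stops. Let $Q$ be the sequence of answers and $S$ the set of nodes whose labels are then known. This gives (b).

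By the chain rule, $\mathsf H(Q\mid G,X)$ is the expected sum of the conditional entropies of the answers. A question of the first kind with success probability $r>1/k$ has entropy at most $r\log(1/r)+r\le r(1+\log k)$. At most $n$ such questions succeed, so they contribute at most $n(1+\log k)$.

The potential $\sum_u\mathsf H_\nu(y_u)$ lies in $[0,n\log C]$. It never increases in conditional expectation, and a question of the second kind decreases it by more than $\sqrt n$ in conditional expectation. So these questions contribute at most $\sqrt n\log^2C$. This proves (a).

**First moment.** Put
$$\Psi_S(Y,z)=\sum_{\{u,v\}\not\subset S}\lambda_{uv}\,w(y_u,y_v)\,w(z_u,z_v).$$
The Poisson generating function gives $\mathbb E[e^{\iota_{uv}(a,b)}\mid X,Y]=\exp(\lambda_{uv}w(y_u,y_v)w(a,b))$. Consequently, the sum
$$\Xi=\sum_{S'}\ \sum_{z:\,z_{S'}=y_{S'}}q_{T'}(z)\exp\big(\iota_{S'}(z)-\Psi_{S'}(Y,z)\big),$$
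taken over all sets $S'$ with complements $T'$, has expectation $2^n$.

From now on, $\nu$ is the final posterior. Keep only $S'=S$ and $z$ in the support of $\nu$. Jensen's inequality gives
$$\log\Xi\ge\mathsf H(\nu)+\mathbb E_{z\sim\nu}\big[\log q_T(z)+\iota_S(z)-\Psi_S(Y,z)\big].$$
Given $(G,X,Q)$, the labelings $Y$ and $z$ are independent samples from $\nu$. Taking expectations,
$$n\log2\ge\mathsf H(Y\mid G,X,Q)+\mathbb E\Big[\iota_S(Y)-\sum_{v\in T}s_v\Big]-\mathbb E\Psi_S .$$
Since $\mathsf I(Y;G\mid X)=\mathbb E\sum_vs_v-\mathsf H(Q\mid G,X)-\mathsf H(Y\mid G,X,Q)$, we get
$$\mathsf I(Y;G\mid X)\ge\mathbb E\operatorname{cut}(S)-\mathsf H(Q\mid G,X)-n\log2-\mathbb E\Psi_S. \tag{1}$$

**The error term.** By the same conditional independence,
$$\mathbb E\Psi_S=\mathbb E\sum_{\{u,v\}\not\subset S}\lambda_{uv}\big(\mathbb E_\nu w(y_u,y_v)\big)^2 .$$
No question of the second kind remains, so $\sum_{u,v}\mathsf I_\nu(y_u;y_v)^{1/2}\le n^{7/4}$. By Pinsker's inequality, replacing $\mathbb E_\nu w(y_u,y_v)$ with $m_u^\top wm_v$ changes the sum by $O(n^{3/4})$. By convexity, the new sum is at most
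$$\sum_{u\in T}d\theta_u\sum_c\Big(\frac1n\sum_v\theta_vm_v(c)\Big)(wm_u)(c)^2 .$$
The inner average is a conditional expectation of $\frac1n\sum_v\theta_v\mathbf 1\{y_v=c\}$, so it tends to $\bar p(c)$ in $L^1$. For $u\in T$, part (b) gives $m_u^\top\Gamma m_u\le\sum_am_u(a)g_a(k)$. As $g_a(k)\ge0$,
$$\mathbb E\Psi_S\le d\,\mathbb E\sum_u\theta_u\sum_am_u(a)g_a(k)+o(n)=n\,d\,g(k)+o(n).$$
Together with (1) and (a), this proves (c). ∎

## B Proof of Theorem 2

### B.1 Preliminaries

We use $dI=(\kappa+o(1))H$ throughout. Under non-redundancy, fix $k\to\infty$ with $\log k=o(H)$ and $g(k)=o(I)$. This is possible because $g$ is nonincreasing. For $u,u'\in[0,K]$,
$$\frac{(u-1)^2}{2K}\le\varphi(u)\le(u-1)^2,\qquad u\log^2u\le(u-1)^2,\qquad(\sqrt u-\sqrt{u'})^2\ge\frac{(u-u')^2}{4K}. \tag{2}$$
In particular, bounded affinity and equal informativeness give $|\Gamma_{ab}|\le3KI$ eventually. Class homogeneity gives $\mathbb E\theta=1$ and $\mathbb P(y_v=a)/\bar p(a)\to1$ uniformly in $a$.

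Let $\tilde\sigma$ equal $0$ with probability $\rho$, independently of $(\theta,\sigma)$, and $\sigma$ otherwise. Then
$$\Phi(t)=\mathbb E(\kappa\theta t-\tilde\sigma)_+-\kappa t^2/2 .$$
For $t>0$, the left derivative is $\kappa(F(t)-t)$. The right derivative exceeds it by $\kappa\,\mathbb E[\theta\mathbf 1\{\tilde\sigma=\kappa\theta t\}]$. Also, $\Phi$ increases near $0$ and decreases after $1$. So every maximizer satisfies
$$t_*\in(0,1],\qquad F(t_*)=t_*,\qquad\mathbb P(\tilde\sigma=\kappa\theta t_*)=0. \tag{3}$$

Exchanging two maximizations shows that $\max\Phi$ is the supremum of $\frac\kappa2(\mathbb E\theta\mathbf 1_{\mathcal A})^2-\mathbb E\tilde\sigma\mathbf 1_{\mathcal A}$ over events $\mathcal A$. Hence it is convex in $\kappa$, and each maximizer gives a subgradient $t_*^2/2$. So the maximizer is unique for all but countably many $\kappa$. For $j\ge1$, the value $\kappa t_j$ is strictly increasing in $\kappa$, so it meets each atom of $\sigma/\theta$ at most once. This proves the last sentence of the theorem.

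### B.2 Evaluating the cut

Let
$$\operatorname{gain}(S)=\iota_\emptyset(Y)-\operatorname{cut}(S)=\sum_{\{u,v\}\subset S}\iota_{uv}-\sum_{v\in S}s_v,$$
where $\iota_{uv}$ and $W_{uv}$ are evaluated at the true labels. We have $\mathbb E[\iota_{uv}\mid X,Y]=\lambda_{uv}\varphi(W_{uv})$. Thus $\mathbb E\iota_\emptyset(Y)=(\kappa/2+o(1))nH$.

Take $S=V(t_*)$ for any maximizer $t_*$. By (3), $\mathbb E[\theta_v\mathbf 1\{v\in S,\,y_v=a\}]=(t_*+o(1))\bar p(a)$ uniformly in $a$. Hence
$$\frac{\mathbb E\operatorname{gain}(S)}{nH}\to\frac{\kappa t_*^2}2-\mathbb E\big[\tilde\sigma\mathbf 1\{\tilde\sigma<\kappa\theta t_*\}\big]=\Phi(t_*).$$
The upper bound in Theorem 1 now gives the inequality in (i).

**Lemma 2.** *Assume bounded affinity and equal informativeness. Every random set $S$ satisfies $\mathbb E\operatorname{gain}(S)\le(\max\Phi+o(1))nH$. If equality holds and $t_*$ is unique, then $\mathbb E|S\triangle V(t_*)|=o(n)$.*

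*Proof.* Let $\beta=H^{-1/2}$ and $\xi_{uv}=\iota_{uv}-\lambda_{uv}\varphi(W_{uv})$. Using $e^r-1-r\le r^2$ for $r\le1$ and then (2),
$$\log\mathbb E[e^{\beta\xi_{uv}}\mid X,Y]=\lambda_{uv}W_{uv}\big(W_{uv}^\beta-1-\beta\log W_{uv}\big)\le2K\beta^2\lambda_{uv}\varphi(W_{uv}).$$
Summing exponential moments over all $2^n$ sets gives
$$\mathbb E\max_S\sum_{\{u,v\}\subset S}\xi_{uv}\le\frac{n\log2}\beta+K\beta\,ndI=O(n\sqrt H). \tag{4}$$

Put $\tau_a=\frac1{n\bar p(a)}\sum_{v\in S:\,y_v=a}\theta_v$. We may assume that all $\tau_a\le2$, since the opposite event contributes negligibly as $n\to\infty$. As $\varphi\ge0$ and $\tau_a\tau_b\le(\tau_a^2+\tau_b^2)/2$,
$$\sum_{\{u,v\}\subset S}\lambda_{uv}\varphi(W_{uv})\le\frac{dn}2\sum_{a,b}\bar p(a)\bar p(b)\varphi(W(a,b))\tau_a\tau_b\le\frac{dn}2\sum_a\bar p(a)I_a\tau_a^2 .$$
Let $r_v=\kappa\theta_v\tau_{y_v}-s_v/H$ and $S^+=\{v:r_v>0\}$. Combining the last bound with (4), up to errors that are $o(1)$ in $L^1$,
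$$\frac{\operatorname{gain}(S)}{nH}\le\frac1n\sum_{v\in S}r_v-\frac\kappa2\sum_a\bar p(a)\tau_a^2=\sum_a\bar p(a)\Phi(\tau_a)-\frac1n\sum_{v\in S\triangle S^+}|r_v| . \tag{5}$$
The last step applies the law of large numbers and class homogeneity to $(\kappa\theta_vt-s_v/H)_+$ within each class. Convergence is uniform in $t\in[0,2]$, since these functions are bounded and uniformly Lipschitz.

The first claim follows from (5). Under equality and uniqueness, (5) forces $\mathbb E\sum_a\bar p(a)|\tau_a-t_*|\to0$ and $\mathbb E\sum_{S\triangle S^+}|r_v|=o(n)$. By (3), there is no atom at the boundary. Hence both $S\triangle S^+$ and $S^+\triangle V(t_*)$ have expected size $o(n)$. ∎

Now assume non-redundancy as well, and take $S$ from Lemma 1. Then
$$\mathsf I(Y;G\mid X)\ge\kappa nH/2-\mathbb E\operatorname{gain}(S)-o(nH).$$
Lemma 2 gives equality in (i). The upper bound in (i) then shows that this $S$ attains equality in Lemma 2. So, if $t_*$ is unique,
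$$\mathbb E|S\triangle V(t_*)|=o(n). \tag{6}$$

### B.3 The Bayes classifier

By Lemma 1(b), any classifier $\hat y$ satisfies $\mathbb P(\hat y_v=y_v,\ v\notin S)\le1/k$. By (6), it is correct on only $o(n)$ nodes outside $V(t_*)$. It remains to construct classifiers that are correct on nearly $|V(t_*)|$ nodes without access to $Q$.

**Splitting the data.** Fix a small $\delta>0$. Using independent randomness, represent the training set as the union of two independent samples with rates $\rho'$ and $\delta$, where $\rho=\rho'+\delta-\rho'\delta$. Let $X'$ consist of the features and the first sample. Move each edge independently with probability $\delta'\in(\delta/2,\delta)$ to a graph $G''$, and call the rest $G'$.

Choose $\delta'$ so that the function $\Phi$ with parameters $((1-\delta')\kappa,\rho')$ has a unique maximizer. As $\delta\to0$, this maximizer tends to $t_*$, because the functions converge uniformly on $[0,1]$. Apply Lemma 1 to $(G',X')$, obtaining $Q'$ and $S'$. By (3) and (6), the limit of $\mathbb E|S'|/n$ approaches that of $\mathbb E|V(t_*)|/n$ as $\delta\to0$.

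**Short lists.** Order the nodes uniformly at random as $v_1,\dots,v_n$, and condition on the order. The chain rule gives
$$\sum_{j\le\delta n/2}\mathsf I\big(Q';y_{v_j}\mid G',X',y_{v_1},\dots,y_{v_{j-1}}\big)\le\mathsf H(Q'\mid G',X')=o(nH).$$
So some term $j$ is $o(H)$. Let $D$ consist of $G'$, $X'$ and a uniformly random set of $j-1$ nodes with their labels. With probability tending to one, the classifier can draw this set from the second sample. We have
$$\frac1n\sum_v\mathsf I(Q';y_v\mid D)=o(H).$$
Each summand is the expectation of $\log\frac{\mathbb P(y_v\mid D,Q')}{\mathbb P(y_v\mid D)}$. The negative part of this variable has expectation at most $1$. For $v\in S'$, the variable equals $-\log\mathbb P(y_v\mid D)$. By Markov's inequality, for each fixed $\varepsilon>0$, all but $o(n)$ nodes of $S'$ have their label in the list
$$\{a:\ \mathbb P(y_v=a\mid D)\ge e^{-\varepsilon H}\}.$$

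**Choosing from the list.** For a test node $v$, output the class in its list that maximizes the likelihood of the edges of $G''$ between $v$ and the training nodes. Given $(X,Y)$, these edges are independent of $D$. By the Bhattacharyya bound, a fixed $b\ne y_v$ is at least as likely as $y_v$ with probability at most
$$\exp\Big(-\frac{\delta'}2\sum_{u\text{ training}}\lambda_{uv}\big(\sqrt{W(y_v,y_u)}-\sqrt{W(b,y_u)}\big)^2\Big).$$
By the law of large numbers, (2) and separation, this is at most $e^{-cH}$ with high probability, for some $c=c(\delta)>0$. The list has at most $e^{\varepsilon H}$ elements. Taking $\varepsilon<c$, we classify all but $o(n)$ nodes of $S'$ correctly.

The Bayes classifier is at least as accurate. Letting $\delta\to0$ proves (ii). ∎

### B.4 Local classifiers

**The limiting tree.** Explore the $L$-hop neighborhood of a node breadth-first. By Poisson approximation at each step, its law converges in total variation, as $n\to\infty$, to that of a branching tree. In this tree, the children of a node with weight $\theta$ and label $a$ form a Poisson process with intensity $d\,\theta\,\theta(x')W(a,y')\,\mathbb P(\mathrm dx',\mathrm dy')$.

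Let $y$ be the label of the root and $m$ its posterior given the observed tree of depth $L$. Belief propagation computes $m$. Let $\mathcal B_L$ be the event that the root belongs to $V(t_L)$.

**Lemma 3.** *With probability $1-o(1)$, we have $m(y)=1-o(1)$ on $\mathcal B_L$ and $m(y)\le1/k$ outside $\mathcal B_L$.*

This implies (iii), since any $L$-local classifier has $\mathbb P(\hat y=y,\ m(y)\le1/k)\le1/k$.

*Proof.* For $L=0$, the claim follows from $\sigma>0$ and $\log k=o(H)$. Assume it for $L$, and put $t=t_{L+1}\ge\rho$.

Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to the depth-$L$ tree reweighted by the weight of its root. Under $\bar{\mathbb P}$, the label has law $\bar p$ and the posterior is still $m$. Moreover, $\bar{\mathbb P}(\mathcal B_L\mid y=c)\to t$ uniformly in $c$.

*Step 1: only resolved neighbors matter.* Define
$$\Delta_a=\bar{\mathbb E}\big((wm)(a)-\mathbf 1_{\mathcal B_L}w(a,y)\big)^2 .$$
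Consider the seminorm $\|f\|^2=f^\top\Gamma f\le3KI\|f\|_1^2$. Then $\sum_a\bar p(a)\Delta_a=\bar{\mathbb E}\|m-\mathbf 1_{\mathcal B_L}\delta_y\|^2$, where $\delta_y$ is the point mass at $y$.

Write $m=m'+m''$, where $m'$ keeps the entries larger than $1/k$. We have
$$\bar{\mathbb E}\|m''\|^2\le\bar{\mathbb E}\sum_am(a)g_a(k)=g(k)=o(I).$$
By the induction hypothesis, $m'(y)-\mathbf 1_{\mathcal B_L}\to0$ in probability, and
$$\bar{\mathbb E}\|m'\|_1=\bar{\mathbb P}(m(y)>1/k)=\bar{\mathbb P}(\mathcal B_L)+o(1).$$
So $\bar{\mathbb E}\|m'-\mathbf 1_{\mathcal B_L}\delta_y\|_1\to0$. It follows that $\sum_a\bar p(a)\Delta_a=o(I)$.

*Step 2: good classes.* Call $a$ *good* if $\Delta_a\le\varepsilon I$ and $g_a(k)\le\varepsilon I$. If $\varepsilon\to0$ slowly enough, good classes have total probability $1-o(1)$. Call $a$ and $b$ *similar* if $\Gamma_{ab}>\varepsilon I$. A good class is similar to fewer than $k$ classes.

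For good $a,b$, the Cauchy–Schwarz inequality gives, uniformly,
$$N_{ab}:=\bar{\mathbb E}\big[(wm)(a)\,(wm)(b)\big]=t\,\Gamma_{ab}+o(I). \tag{7}$$
The function $\varphi(u)/(u-1)^2$ extends continuously to $[0,K]$. Hence for each $\eta>0$ there is $c_\eta$ such that, on this interval,
$$|\varphi(u)-\varphi(u')|\le\eta\big((u-1)^2+(u'-1)^2\big)+c_\eta(u-u')^2 .$$
Taking $u=(Wm)(a)$ and $u'=1+\mathbf 1_{\mathcal B_L}w(a,y)$, we get for good $a$
$$\bar{\mathbb E}\,\varphi\big((Wm)(a)\big)=(t+o(1))I. \tag{8}$$

*Step 3: one more layer.* Consider a tree of depth $L+1$ whose root has observation $x$, weight $\theta$, graph-free posterior $q$ and surprise $s$. Given $x$ and $y=a$, the observed subtrees of its children form a Poisson process with density $d\theta\,(Wm)(a)$ with respect to $\bar{\mathbb P}$. The total intensity $d\theta$ does not depend on $a$. So the new posterior is
$$m^+(b)=\frac{q(b)\Lambda(b)}Z,\qquad\Lambda(b)=\prod_{i}(Wm_i)(b),\qquad Z=\sum_bq(b)\Lambda(b),$$
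where $m_i$ are the posteriors of the children.

Suppose that $y=a$ is good. By (8), $\log\Lambda(a)$ has conditional mean $(\kappa\theta t+o(1))H$. By (2), its variance is at most $d\theta N_{aa}=O(H)$. Therefore, in probability,
$$\frac1H\log\big(q(y)\Lambda(y)\big)=\kappa\theta t-\frac sH+o(1). \tag{9}$$
The limit law of $\kappa\theta t-s/H$ has no atom at zero.

Given $x$, the variable $Z$ is a likelihood ratio, so $\mathbb E[1/Z]\le1$. Thus $Z\ge1/H$ with probability $1-o(1)$. Outside $\mathcal B_{L+1}$, equation (9) then gives $m^+(y)\le1/k$ with high probability.

On $\mathcal B_{L+1}$, we bound the posterior mass of three groups of classes $b\ne y$.

- Classes that are not good have expected posterior mass equal to their prior mass, which is $o(1)$.
- For good $b$ not similar to $a$, equation (7) gives $\mathbb E[\Lambda(b)\mid x,y=a]=e^{d\theta N_{ab}}\le e^{o(H)}$. By Markov's inequality and (9), these classes have total mass $o(1)$.
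- For good $b\ne a$ similar to $a$, we use (2), (7) and separation to get, for a constant $c>0$,
$$\mathbb E\Big[\sqrt{\Lambda(b)/\Lambda(a)}\ \Big|\ x,y=a\Big]\le\exp\Big(-\frac{d\theta}{8K}(N_{aa}+N_{bb}-2N_{ab})\Big)\le e^{-cH}.$$
Summing over good similar pairs, the expectation of $\sum_b\sqrt{m^+(b)/m^+(y)}$ is at most $e^{-cH}\,\mathbb E\sum_{a,b}\sqrt{q(a)q(b)}\le ke^{-cH}=o(1)$.

Hence $m^+(y)=1-o(1)$ on $\mathcal B_{L+1}$ with high probability. ∎

## C Proof of Theorem 3

Since non-redundancy fails, there is $\sigma\in(0,1/4)$ such that $\inf_k(\log k/H+g(k)/I)\ge4\sigma$ along a subsequence. Put $k=C^{2\sigma}$ and $j=\lceil C^\sigma\rceil$. Then $g(k)\ge2\sigma I$.

**Constructing the features.** Call $a,b$ *close* if $\Gamma_{ab}>\sigma I$. Greedily select disjoint groups of $j$ classes, where all members of a group are close to one common class. Let $\eta$ be the fraction of classes covered when this is no longer possible. Every class is then close to fewer than $j$ uncovered classes. So fewer than $Cj$ close pairs $(a,b)$ have $a$ uncovered. Since $\Gamma_{ab}\le3KI$,
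$$2\sigma I\le g(k)\le\sigma I+3KI(\eta+j/k).$$
Thus $\eta\ge\sigma/(3K)-o(1)$.

Divide the uncovered classes into groups of size $j$, adding any leftover classes to a single group. The unchanged selected groups cover a fraction at least $\sigma/(4K)$ of the classes. Let the feature of a node be the group of its label. Then $s_v/H\to\sigma$ uniformly over test nodes.

**Bounding the information.** Let $\bar W_{uv}=\mathbb E[W(y_u,y_v)\mid X]$. Comparing the law of $G$ given $(X,Y)$ with independent Poisson variables of means $\lambda_{uv}\bar W_{uv}$ gives
$$\mathsf I(Y;G\mid X)\le\sum_{\{u,v\}}\lambda_{uv}\big(I-\mathbb E\varphi(\bar W_{uv})\big).$$
The event that both nodes are training nodes contributes $I/4$ to $\mathbb E\varphi(\bar W_{uv})$.

Now suppose that one is a training node and the other is a test node in an unchanged selected group. Let $m$ be the uniform distribution on that group and $b$ the class close to all its members. By (2) and Cauchy–Schwarz, the conditional expectation of $\varphi(\bar W_{uv})$ is at least
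$$\frac{m^\top\Gamma m}{2K}\ge\frac{(\Gamma m)(b)^2}{2K\,\Gamma_{bb}}\ge\frac{\sigma^2I}{6K^2}.$$
This case has probability at least $\sigma/(8K)$. With $c=\sigma^3/(48K^3)$, we obtain
$$\frac{\mathsf I(Y;G\mid X)}{nH}\le\frac\kappa2\Big(\frac34-c\Big)+o(1).$$
For $4\sigma/3<\kappa<\sigma/(3/4-c)$, the right side is eventually smaller than $\sigma/2$ by a constant. But $\sigma/2$ equals both $\kappa/2-\max\Phi$ and the limit of $\mathsf H(Y\mid X)/(nH)$. So the inequality in Theorem 2(i) is strict, and $\mathsf H(Y\mid G,X)=\Omega(n\log C)$. Fano's inequality, applied to each node, bounds the accuracy away from $1$. ∎

## D Proof of Theorem 4

The upper bound follows from Appendix A.1. Indeed, $s_v=\log C$ for test nodes. Also, $\iota_{uv}\le A_{uv}\log C+d/n$ within a class, and $\iota_{uv}\le\ell A_{uv}\log C+d/n$ between classes.

**A property of $B$.** With probability tending to one, all permutations $\pi,\pi'$ of the classes satisfy
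$$\sum_{a:\,\pi a\ne a}\ \sum_bB(a,b)\,B(\pi a,\pi'b)\le43\,C^{2-2\ell}. \tag{10}$$
To see this, fix $\pi,\pi'$. The two factors are the same random variable only if $b=\pi a$, which accounts for at most $C$ terms. Each edge variable appears in at most four terms. So the other terms can be divided into seven families of independent Bernoulli variables, each family having total mean at most $C^{2-2\ell}$. By Chernoff's bound, the sum of a family exceeds $6C^{2-2\ell}$ with probability at most $2^{-6C^{2-2\ell}}$. Since $\ell<1/2$, a union bound over $(C!)^2$ pairs proves (10).

Call a labeling *balanced* if each class has at most $2n/C$ nodes. Let $Y$ and $z$ be balanced, and put $T=\{v:z_v\ne y_v\}$. Their contingency table is dominated by $2n/C$ times a doubly stochastic matrix. Birkhoff's theorem and (10) give
$$\sum_{u\in T}\sum_vB(y_u,y_v)B(z_u,z_v)\le172\,n^2C^{-2\ell}. \tag{11}$$

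**Counting labelings.** Reveal the split of $G$ into intra-class edges $G_0$ and inter-class edges $G_1$. This has entropy $O(dn)$. Let $\mathcal Z$ be the set of balanced labelings that agree with the training labels, are constant on components of $G_0$, and map edges of $G_1$ to edges of $B$. Since $Y\in\mathcal Z$ with probability tending to one,
$$\mathsf H(Y\mid G,X)\le\mathbb E\big[\log|\mathcal Z|;\ Y\text{ balanced}\big]+O(dn)+o(n).$$

Condition on $X$, $G_0$ and a balanced $Y$. Let $z$ be balanced and consistent with $X$ and $G_0$. Its disagreement set $T$ is a union of components of $G_0$ without training nodes. Let $c(T)$ be the number of these components. At most $C^{c(T)}$ such labelings share the same $T$. By the Poisson generating function and (11),
$$\mathbb E\big[C^{\ell e_1(T)}\mathbf 1\{z\in\mathcal Z\}\big]\le\exp\Big(\frac dnC^{2\ell}\sum_{u\in T}\sum_vB(y_u,y_v)B(z_u,z_v)\Big)\le e^{172dn}.$$
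Hence $\sum_{z\in\mathcal Z}C^{\ell e_1(T)-c(T)}$ has expectation at most $2^ne^{172dn}$. Jensen's inequality gives
$$\mathbb E\log|\mathcal Z|\le\log C\cdot\mathbb E\max_T\big(c(T)-\ell e_1(T)\big)+O((1+d)n),$$
where $T$ ranges over such unions of components.

Finally, $c(T)$ exceeds $|T|-e_0(T)$ by at most the number of edges in components that have a cycle and no training node. For any $M$, such components with more than $M$ nodes contribute $O((1-\rho)^Mdn)$ edges in expectation. Those with at most $M$ nodes contribute $O(1)$ as $n\to\infty$. So the total is $o(n)$. Subtracting the resulting entropy bound from $\mathsf H(Y\mid X)=\log C\cdot\mathbb E|V_{\rm test}|$ completes the proof. ∎

## E Additional related work

**Block models.** The closest result is due to Banks et al. [3], for the unlabeled planted partition model. Their upper bound on the critical degree equals $2/\mathrm{LI}$ in our notation. For many classes and a fixed ratio $r$ of edge rates, their lower bound is smaller by the factor $(r-1)^2/\varphi(r)$. Our Bayes threshold without features tends to their upper bound as $\rho\to0$, and it is sharp for all matrices with the four properties. It concerns recovering a constant fraction of labels, while their lower bound establishes contiguity, which we do not claim. Chin et al. [7] locate the threshold up to a constant factor for many homophilous classes at constant degree. Coja-Oghlan et al. [8] give an exact variational formula for the mutual information under a convexity condition that covers the disassortative planted partition model. Theorem 1 is approximate, but it is explicit and needs no convexity.

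**Graph neural networks.** Ma et al. [9] relate performance to the similarity of class neighborhoods, and $\Gamma$ is a centered variant of this notion. Wang et al. [17] show that, with Gaussian features, the gain from graph convolution depends on the degree and on distances between neighborhood distributions. Our separation property uses such a distance. Mostafa et al. [14] propose a degree-dependent information measure for neighborhoods. Locally optimal classifiers are studied in [5], and the value of depth for two classes in [4].

**Techniques.** Cuts appear in order-wise conditions for exact recovery from pairwise differences [6], and approximating information by a cut within an additive gap is familiar from network information theory [2]. Questions of the second kind in Lemma 1 are the pinning method of [12, 16]. First-moment bounds in the planted model, organized by overlap, are used for sharp thresholds in [13]. Graph splitting is used as in [1]. The description of local and global performance by a recursion and a potential parallels the Maxwell construction in coding theory [10].
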